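# ON THE SHARPNESS OF MAJORIZING SEQUENCES FOR NEWTON'S METHOD UNDER UNIFORM CONTINUITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Khattri bounded the errors of Newton's method by a scalar sequence built from a center function and a modulus of continuity of the derivative. For subadditive moduli compatible with the center function, we determine when this analysis is sharp. We characterize, up to constant factors, the moduli for which the error bounds can be attained. The roughest is $2^{-\sqrt{2\log_2(1/t)}}$, and it is realized by a Cantor function. If the center function reaches the value one inside the domain, then convergence of the scalar sequence is an optimal criterion only in an explicit Lipschitz case. In every other case Newton's method converges on a strictly larger range in all Banach spaces. If the modulus may depend on the radius, and its order is prescribed on balls smaller than the limiting one, then extremal examples exist exactly when a Dini-type integral converges.

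*Mathematics Subject Classification:* 65J15, 47J25, 26A15.

*Keywords:* Newton's method, Banach space, majorizing sequence, modulus of continuity, Cantor function.

## 1. Introduction

Let $\mathbf X,\mathbf Y$ be real Banach spaces, and let $\mathcal F$ be a Fréchet differentiable operator from an open ball $U(x_0,R)\subseteq\mathbf X$, $0<R\le\infty$, into $\mathbf Y$. We consider the solution of

$$\mathcal F(x)=0\tag{1.1}$$

by Newton's method (**NM**)

$$x_{n+1}=x_n-\mathcal F'(x_n)^{-1}\mathcal F(x_n)\qquad(n\ge0).\tag{1.2}$$

Following Appell, De Pascale, Lysenko and Zabrejko [1] and Argyros and Khattri [2], we assume that $\mathcal F'(x_0)$ is invertible and that, for some $\eta>0$,

$$\|\mathcal F'(x_0)^{-1}\mathcal F(x_0)\|\le\eta,\tag{1.3}$$

$$\|\mathcal F'(x_0)^{-1}(\mathcal F'(x)-\mathcal F'(x_0))\|\le w_0(\|x-x_0\|),\tag{1.4}$$

$$\|\mathcal F'(x_0)^{-1}(\mathcal F'(x)-\mathcal F'(y))\|\le v(r,\|x-y\|)\tag{1.5}$$

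for all $x,y\in\overline U(x_0,r)$ and $0<r<R$. The basic case is $v(r,t)=w(t)$.

By a *modulus* we mean a continuous, non-decreasing, subadditive function on $[0,\infty)$ which vanishes only at $0$. Concavity is not assumed. We write $w\asymp\omega$, and call the moduli *equivalent*, if $w/\omega$ lies between two positive constants near $0$.

Throughout, a *pair* $(w_0,v)$, or $(w_0,w)$ in the basic case, has the following properties. Each $v(r,\cdot)$ is a modulus, $v$ is non-decreasing in $r$, the function $w_0$ is non-decreasing on $[0,\infty)$ and vanishes only at $0$, and

$$w_0(t+s)\le w_0(t)+v(t+s,s)\qquad(t\ge0,\ s>0).\tag{1.6}$$

Subadditivity and the compatibility condition (1.6) are natural normalizations. The least functions satisfying (1.4) and (1.5) for a given operator have both properties, as one sees by subdividing segments.

The finest majorizing sequences of [2], numbered (2.35) and (2.36) there, are as follows. Put $t_0=0$, $t_1=\eta$, $d_n=t_{n+1}-t_n$ and $a_n=1-w_0(t_n)$, where

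$$a_1d_1=\int_0^\eta w_0(s)\,ds,\qquad a_{n+1}d_{n+1}=\int_0^{d_n}v(t_{n+1},s)\,ds\quad(n\ge1).\tag{1.7}$$

Call $\eta$ *admissible* if all $a_n>0$ and $t^\star=\lim t_n$ is finite. If also $t^\star<R$, then (**NM**) converges to a solution $x^\star$ of (1.1), and

$$\|x_{n+1}-x_n\|\le d_n,\qquad\|x^\star-x_n\|\le\delta_n:=t^\star-t_n.\tag{1.8}$$

This is what the proofs of [2, Theorems 3.1 and 3.3] give, since the hypotheses of Lemmas 2.1 and 2.2 there serve only to secure admissibility. We work with admissibility itself, so our negative results apply to every refinement of those lemmas. We say that the error bound is *attained* if $\|x^\star-x_N\|=\delta_N$ for at least one index $N$ and one operator satisfying (1.3)–(1.5) with $R>t^\star$.

For $w_0(t)=w(t)=Lt$, a quadratic polynomial shows that both the criterion and the bounds are optimal [12, 13]. The scalar majorant is likewise extremal under the conditions of [10, 14]. For Hölder derivatives, the known criteria for (**NM**) stop short of the criterion for solvability; see [3, 6]. The closest result we know is due to Galperin [11]. He showed that the gap between the convergence domains of (**NM**) and of the modified Newton method cannot be closed under $\omega$-smoothness, and computed it in the Hölder case. Criteria using (1.4) alone, which give improvements when $w_0$ is much smaller than $w$, can be found in [9]. To our knowledge, the moduli for which (1.8) can be attained have not been determined. We prove the following.

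- In the basic case, the bound is attained for some $w\asymp\omega$ exactly when $\omega$ satisfies the explicit condition (3.1). All Hölder moduli satisfy it, and the roughest modulus that does is $2^{-\sqrt{2\log_2(1/t)}}$. An extremal $w$ is never concave unless it is linear near $0$.
- In the basic case, if $w_0$ reaches $1$ before $R$, admissibility is an optimal convergence criterion exactly under the linearity condition (3.8).
- With a radius-dependent modulus such that $v(r,\cdot)\asymp\omega$ for $r<t^\star$, attainment is possible exactly under the integral condition (3.11). The criterion can then be optimal as well.

Section 2 describes the majorizing sequences that can be attained. The three theorems are proved in Section 3, and Section 4 contains explicit examples.

## 2. Extremal majorizing sequences for (NM)

In all proofs we take $x_0=0$ and replace $\mathcal F$ by $\mathcal F'(x_0)^{-1}\mathcal F$. With $A=I-\mathcal F'$ and $h_n=x_{n+1}-x_n$, we have

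$$h_n=-\mathcal F(x_n)+A(x_n)h_n,\tag{2.1}$$

$$-\mathcal F(x_{n+1})=\int_0^1[A(x_n+\theta h_n)-A(x_n)]h_n\,d\theta.\tag{2.2}$$

In this section $\eta$ is admissible and $R>t^\star$. Induction and the Banach lemma give

$$\|x_n\|\le t_n,\qquad\|\mathcal F(x_n)\|\le a_nd_n,\qquad\|h_n\|\le d_n,$$

and hence (1.8). Integrating $w(s)+w(t-s)\ge w(t)$ shows that every modulus satisfies

$$\tfrac12tw(t)\le\int_0^tw(s)\,ds\le tw(t).\tag{2.3}$$

Extend $w_0$ by zero to the negative axis and set

$$\psi(t)=\eta-t+\int_0^tw_0(s)\,ds.$$

By (1.6), the function $\psi$ satisfies (1.3)–(1.5) on $\mathbb R$ with $x_0=0$. Define the *defects* by $D_0=0$ and

$$D_n=\int_0^{d_n}[w_0(t_n)+v(t_{n+1},s)-w_0(t_n+s)]\,ds\qquad(n\ge1).$$

The integrand is continuous, and it is non-negative by (1.6). From (1.7) we get $\psi(t_{n+1})-\psi(t_n)=a_{n+1}d_{n+1}-a_nd_n-D_n$. Therefore

$$a_nd_n=\psi(t_n)+\sum_{k<n}D_k.\tag{2.4}$$

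**Lemma 2.1.** *If all defects vanish, then $\{t_n\}$ is the Newton sequence of $\psi$, and both estimates in (1.8) are equalities for this function for all $n$. Conversely, if $\|x^\star-x_N\|=\delta_N$ for some operator, then $D_n=0$ for all $n\ge N$.*

*Proof.* The first assertion follows from (2.4), since $\psi'(t_n)=-a_n$.

For the second, choose a functional $f$ of norm one with $f(x^\star-x_N)=\delta_N$. Then $f(h_n)=d_n$ for all $n\ge N$. The two terms on the right of (2.1) have norms at most $a_nd_n$ and $w_0(t_n)d_n$, and these numbers add up to $d_n$. Hence

$$f(-\mathcal F(x_n))=a_nd_n,\qquad f(A(x_n)h_n)=w_0(t_n)d_n\qquad(n\ge N).$$

Applying $f$ to (2.2) and using (1.4), we obtain

$$a_{n+1}d_{n+1}\le\int_0^{d_n}[w_0(t_n+s)-w_0(t_n)]\,ds.$$

This says that $D_n\le0$. $\square$

**Lemma 2.2.** *For every operator satisfying (1.3)–(1.5),*

$$\|x_{n+1}-x_0\|\le t_{n+1}-\sum_{k<n}D_k.$$

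*If some defect is positive and $w_0$ is strictly increasing, then there are $C$ and $q<1$, independent of the operator, such that $\|x^\star-x_n\|\le Cq^n\delta_n$ for all $n$.*

*Proof.* By (2.1),

$$x_{n+1}=-\mathcal F(0)+\int_0^1A(\theta x_n)x_n\,d\theta+A(x_n)h_n.$$

Thus

$$\|x_{n+1}\|\le\eta+\int_0^{\|x_n\|}w_0(s)\,ds+w_0(\|x_n\|)\|h_n\|.\tag{2.5}$$

The first assertion follows because, by (2.4),

$$\eta+\int_0^{t_n}w_0(s)\,ds+w_0(t_n)d_n=t_{n+1}-\sum_{k<n}D_k.\tag{2.6}$$

Let $D_m>0$ and $n>m$. By (2.2) and the monotonicity of $v$, we have $\|\mathcal F(x_{n+1})\|\le a_{n+1}d_{n+1}\|h_n\|/d_n$. Hence

$$\frac{\|h_{n+1}\|}{d_{n+1}}\le\frac{a_{n+1}}{1-w_0(t^\star-D_m)}\cdot\frac{\|h_n\|}{d_n}.$$

The first factor on the right has a limit smaller than one. So $\|h_n\|\le Cq^nd_n$, and summation finishes the proof. $\square$

Part (iv) of the next lemma is related to the theorem that completely additive functions over interval-filling sequences are linear [4, 5], and the greedy expansion used below comes from that theory. Subadditivity allows a short direct proof.

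**Lemma 2.3.** *Let $v(r,t)=w(t)$, and suppose that $D_n=0$ for all $n\ge N$, where $N\ge1$. Then, for $n\ge N$:*

(i) $w_0(t_n+s)=w_0(t_n)+w(s)$ *for* $0\le s\le\delta_n$;

(ii) $w(d_n+s)=w(d_n)+w(s)$ *for* $0\le s\le\delta_{n+1}$;

(iii) $a_n\delta_{n+1}=\int_0^{\delta_n}w(s)\,ds$;

(iv) *if $w_0(t^\star)=1$, then $w$ is linear on $[0,\delta_N]$.*

*Proof.* The vanishing of the defects gives (i) for $s\le d_n$. If $t_k\le t_n+s\le t_{k+1}$ with $k>n$, it follows that

$$w_0(t_n+s)-w_0(t_n)=w(d_n)+\dots+w(d_{k-1})+w(t_n+s-t_k)\ge w(s).$$

The reverse inequality is (1.6), and the case $s=\delta_n$ follows by continuity. This proves (i). Comparing (i) for $n$ and $n+1$ gives (ii). By (2.4) and (i),

$$a_nd_n=\psi(t_n)-\psi(t^\star)=a_n\delta_n-\int_0^{\delta_n}w(s)\,ds,$$

which is (iii).

Suppose now that $w_0(t^\star)=1$. Then $a_n=w(\delta_n)$ by (i). So (iii) and (2.3) give $\delta_{n+1}\ge\delta_n/2$, that is, $d_n\le\delta_{n+1}$.

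Put $\sigma_n=w(d_n)/d_n$. The function $\varphi(s)=w(s)-\sigma_ns$ is subadditive, and by (ii) it has period $d_n$ on $[0,\delta_n]$. Its minimum on this interval is therefore taken at some $s_0\le d_n$. Since $2s_0\le\delta_n$, we have $\varphi(s_0)\le\varphi(2s_0)\le2\varphi(s_0)$. Thus $\varphi\ge0$ on $[0,\delta_n]$, and in particular $\sigma_{n+1}\ge\sigma_n$.

Let $n\ge N$ and $0<y\le\delta_n$. Put $y_n=y$. For $k\ge n$, if $y_k>d_k$, place $k$ in a set $S$ and put $y_{k+1}=y_k-d_k$. Otherwise put $y_{k+1}=y_k$. Since $d_k\le\delta_{k+1}$, we have $0<y_k\le\delta_k$ for all $k\ge n$. Hence $S$ is infinite, and (ii) gives

$$y=\sum_{k\in S}d_k,\qquad w(y)=\sum_{k\in S}\sigma_kd_k.\tag{2.7}$$

Apply this with $y=d_N$ and $n=N+1$. As $\sigma_k\ge\sigma_N$, we get $\sigma_k=\sigma_N$ for infinitely many $k$, and so for all $k\ge N$ by monotonicity. Now (2.7) with $n=N$ gives $w(y)=\sigma_Ny$ on $[0,\delta_N]$. $\square$

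## 3. Sharpness of the semilocal convergence analysis of (NM)

We use Stechkin's lemma: every modulus $\omega$ has a concave modulus between $\omega$ and $2\omega$ [7, Chapter 2, §6].

**Theorem 3.1.** *Let $\omega$ be a modulus and $\lambda(t)=\log_2(1/\omega(t))$. The following are equivalent.*

(a) *The error bound is attained for some pair $(w_0,w)$ with $w\asymp\omega$ and some admissible $\eta$.*

(b) *There are a modulus $w\asymp\omega$, an admissible $\eta$ for the pair $(w,w)$, and a real function satisfying (1.3)–(1.5) for which both estimates in (1.8) are equalities for all $n$.*

(c) *There are $C\ge0$ and $\tau>0$ such that*

$$\sqrt{\lambda(t)^2+2\log_2(t/s)}\le\lambda(s)+C\qquad(0<s\le t\le\tau).\tag{3.1}$$

*Proof.* Clearly (b) implies (a). Condition (c) is unaffected by a bounded change of $\lambda$, so it depends only on the equivalence class of $\omega$.

**Part I: (a) implies (c).** We may take $\omega=w$. By Lemma 2.1, the hypothesis of Lemma 2.3 holds for some $N$. If $w_0(t^\star)=1$, then $w$ is linear near $0$. In that case $\lambda(s)=\lambda(t)+\log_2(t/s)$ and $\lambda(t)\ge1$ for small $t$, so (3.1) holds with $C=0$.

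Let $w_0(t^\star)<1$. Then $\delta_{n+1}/\delta_n\to0$ by Lemma 2.3(iii). Increase $N$ so that $\delta_{n+1}\le d_n$ and $w(\delta_n)\le1$ for $n\ge N$. Parts (ii) and (iii) of that lemma, together with (2.3), give

$$w(\delta_n)\ge2w(\delta_{n+1}),\qquad\delta_{n+1}\ge\tfrac12\delta_nw(\delta_n).$$

With $\mu_n=\lambda(\delta_n)+1$, these read $\mu_{n+1}\ge\mu_n+1$ and $\log_2(\delta_n/\delta_{n+1})\le\mu_n$. In particular, $2\mu_n\le\mu_{n+1}^2-\mu_n^2$.

Given $0<s\le t\le\delta_N$, choose $m\le n$ with $\delta_{m+1}<t\le\delta_m$ and $\delta_{n+1}<s\le\delta_n$. Then $\mu_n\le\lambda(s)+1$ and $\mu_{m+1}\ge\lambda(t)+1$. Estimating the terms $k=m,n$ separately and telescoping the others, if there are any, we obtain

$$2\log_2(t/s)\le2\sum_{k=m}^n\mu_k\le4(\lambda(s)+1)+(\lambda(s)+1)^2-(\lambda(t)+1)^2.$$

This gives (3.1) with $C=3$.

**Part II: (c) implies (b).** We may assume that $\omega$ is concave. Fix $\eta\in(0,\tau]$ with $\omega(\eta)\le1/2$. We construct a modulus from a trial sequence of steps, and then use a fixed point argument to make the steps satisfy (1.7).

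*Step 1: trial steps.* Let $Q=[1/2,2]^{\mathbb N_0}$ with the product topology, and let $\gamma_n=(2-2^{-n})/8$. For $\xi\in Q$ define

$$d_0=\eta,\quad b_0=\gamma_0\omega(\eta),\quad d_{n+1}=\xi_nb_nd_n,\quad b_{n+1}=\min\{b_n/2,\ \gamma_{n+1}\omega(d_{n+1})\}.$$

Put $\delta_n=\sum_{k\ge n}d_k$ and $\sigma_n=b_n/d_n$. Then

$$b_n\le2^{-n-4},\qquad b_n\le\gamma_n\omega(d_n)\le\omega(d_n)/4,\qquad d_{n+1}/d_n\le2^{-n-3}.$$

We claim that

$$\sigma_{n+1}d_n\ge b_n+2b_{n+1}.\tag{3.2}$$

This is equivalent to $\sigma_n/\sigma_{n+1}+2d_{n+1}/d_n\le1$. If $b_{n+1}=b_n/2$, the left side equals $4d_{n+1}/d_n\le1/2$. Otherwise concavity gives $\sigma_n/\sigma_{n+1}\le\gamma_n/\gamma_{n+1}\le1-2^{-n-2}$, and the claim follows again. In particular, $\{\sigma_n\}$ is increasing.

*Step 2: the modulus.* Define

$$w(s)=\inf\Big\{\omega(u)+\sum_km_kb_k:\ u+\sum_km_kd_k\ge s\Big\},\tag{3.3}$$

where $u\ge0$ and the $m_k$ are non-negative integers, only finitely many of them nonzero. We call such a choice a *cover* of $s$, and the minimized quantity its *cost*. The function $w$ is non-decreasing and subadditive, and $w\le\omega$. It is therefore continuous. Since $w(d_k)\le b_k$, we have $w(\delta_{n+1})\le2b_{n+1}\le b_n$. We show that

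$$w(d_n+s)=b_n+w(s)\qquad(0\le s\le\delta_{n+1}).\tag{3.4}$$

Only the lower bound needs proof. Take a cover of $d_n+s$.

- If $m_n\ge1$, removing one copy of $d_n$ leaves a cover of $s$. So the cost is at least $b_n+w(s)$.
- If $u\ge d_n$, or if $m_k\ge1$ for some $k<n$, the cost is at least $2b_n\ge b_n+w(s)$.
- In the remaining case $\omega(u)\ge2\sigma_nu$ by concavity, and only indices $k>n$ occur. By (3.2), the cost is at least $d_n\min\{2\sigma_n,\sigma_{n+1}\}\ge b_n+2b_{n+1}\ge b_n+w(s)$.

This proves (3.4). In particular $w(d_n)=b_n>0$, so $w$ is a modulus.

*Step 3: the fixed point.* Each $d_n$ and $b_n$ is a positive continuous function on the compact set $Q$. Let $w_N$ be the infimum (3.3) restricted to covers with $m_k=0$ for $k>N$. On $Q\times[0,\eta]$ it is the minimum of finitely many continuous functions

$$\omega\Big(\big(s-\sum_{k\le N}m_kd_k\big)_+\Big)+\sum_{k\le N}m_kb_k.$$

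In an arbitrary cover, let $\ell$ be the total length of the pieces with $k>N$, and replace them by $\lceil\ell/d_N\rceil$ copies of $d_N$. Since $\sigma_k\ge\sigma_N$, the cost rises by at most $b_N$. Thus $0\le w_N-w\le2^{-N-4}$, and $w(s)$ is jointly continuous in $(\xi,s)\in Q\times[0,\eta]$.

Consequently the map $\Phi$ given by

$$\Phi(\xi)_n=\frac{\int_0^{d_n}w(s)\,ds}{b_nd_n(1-b_0-\dots-b_n)}\tag{3.5}$$

is continuous. Its coordinates lie in $[1/2,8/7]$, by (2.3) and $\sum b_k\le1/8$. By the Schauder–Tychonoff theorem, $\Phi$ has a fixed point in $Q$. Take this $\xi$, and put $t_n=d_0+\dots+d_{n-1}$. Iterating (3.4) gives

$$w(t_n+s)=b_0+\dots+b_{n-1}+w(s)\qquad(0\le s\le\delta_n).\tag{3.6}$$

By (3.5) and (3.6), $\{t_n\}$ is the sequence (1.7) of the pair $(w,w)$, the value $\eta$ is admissible, and all defects vanish. Lemma 2.1 gives the required equalities.

*Step 4: equivalence.* Given $n$, let $m\le n$ be the largest index with $b_m=\gamma_m\omega(d_m)$, and put $j=n-m$. Then $b_{m+i}=2^{-i}b_m$ for $0\le i\le j$, so that $d_{m+i+1}/d_{m+i}\le2^{-i-1}\omega(d_m)$. Hence

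$$2\log_2(d_m/d_n)\ge2j\lambda(d_m)+j^2.$$

By (3.1), $\lambda(d_n)\ge\lambda(d_m)+j-C$. Therefore

$$\omega(d_n)\le2^{C-j}\omega(d_m)\le2^{C+3}b_n.$$

By the subadditivity of $\omega$, every cover of $s$ costs at least $2^{-C-3}\omega(s)$. Thus $2^{-C-3}\omega\le w\le\omega$. $\square$

**Remark 3.2.**

a. Every Hölder modulus $t^p$, $0<p\le1$, satisfies (3.1). The modulus given near $0$ by

$$\omega_\star(t)=2^{-\sqrt{2\log_2(1/t)}}\tag{3.7}$$

satisfies it with equality and $C=0$. Taking $t=\tau$ shows that (3.1) implies $\omega=O(\omega_\star)$. So $\omega_\star$ is, up to equivalence, the roughest modulus for which the bound can be attained. For example, $\exp(-c\sqrt{\ln(1/t)})$ satisfies (3.1) if and only if $c\ge\sqrt{\ln4}$.

b. If $w$ violates (3.1), then by Lemma 2.1 some defect is positive for every admissible $\eta$. If moreover $w_0$ is strictly increasing, Lemma 2.2 shows that (1.8) overestimates the errors of all operators by an exponentially growing factor. The same holds when $w$ is concave and not linear near $0$, because such a function cannot satisfy Lemma 2.3(ii).

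We turn to the convergence criterion.

**Theorem 3.3.** *Let $(w_0,w)$ be a pair. Suppose that $w_0(t)=1$ has a least solution $R_0<R$, and put $\eta_E=R_0-\int_0^{R_0}w_0(s)\,ds$. Then the admissible values of $\eta$ form an interval $(0,\eta_M]$. Consider the condition that, for some $L>0$,*

$$w(s)=Ls\quad\text{and}\quad w_0(\eta_E+s)=w_0(\eta_E)+Ls\qquad(0\le s\le R_0-\eta_E).\tag{3.8}$$

(a) *If (3.8) holds, then $\eta_M=\eta_E$, and for every $\eta>\eta_M$ some real function satisfying (1.3)–(1.5) has no zero.*

(b) *If (3.8) fails, then $\eta_M<\eta_E$. Moreover, there is $\eta'>\eta_M$, depending only on the pair, such that (**NM**) converges to a solution for every operator satisfying (1.3)–(1.5) with $\eta\le\eta'$.*

*Proof.* Here admissibility means that $t_n<R_0$ for all $n$. Where they are defined, $t_n$ and $d_n$ are continuous non-decreasing functions of $\eta$.

Call $(r,e)$ *safe* if $w_0(r+2e)+2w(e)<1$. This is an open condition, and it is preserved when $r$ and $e$ decrease. If $(t_N,d_N)$ is safe, then (1.7) and $w_0\le w$ give $d_{N+1}\le d_N/2$. So $(t_{N+1},d_{N+1})$ is safe too, and by induction $\eta$ is admissible. In the same way, (2.2) shows that (**NM**) converges to a solution once $(\|x_N\|,\|h_N\|)$ is safe.

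Small $\eta$ are therefore admissible. Let $\eta_M\le R_0$ be the supremum of the admissible values. Suppose that, at $\eta_M$, there were a first index $n$ with $t_n\ge R_0$. Then $a_n\to0$ and $d_n\to\infty$ as $\eta\uparrow\eta_M$, contradicting $t_{n+1}<R_0$. Hence $\eta_M$ is admissible.

At $\eta_M$ we have $t^\star=R_0$, since otherwise some $(t_N,d_N)$ would be safe and a larger $\eta$ would be admissible. Letting $n\to\infty$ in (2.4) gives

$$\eta_E-\eta_M=\sum_nD_n\ge0,\tag{3.9}$$

where the defects are those at $\eta_M$.

Suppose that (3.8) holds, and take $\eta=\eta_E$. Then $\psi(t)=L(R_0-t)^2/2$ on $[\eta_E,R_0]$, and (1.7) gives $d_n=(R_0-t_n)/2$ for $n\ge1$. So $\eta_E$ is admissible. For $\eta>\eta_E$ we have $\min\psi=\eta-\eta_E>0$. This proves (a).

Suppose that (3.8) fails. If all defects at $\eta_M$ vanished, then $t_1=\eta_E$ by (3.9), and Lemma 2.3(i),(iv) with $N=1$ would give (3.8). Hence some $D_m>0$, and $\eta_M<\eta_E$.

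Define $\rho_0=0$, $e_0=\eta$, $e_1=d_1$ and

$$\begin{aligned}\rho_{n+1}&=\eta+\int_0^{\rho_n}w_0(s)\,ds+w_0(\rho_n)e_n&&(n\ge0),\\ e_{n+1}&=\frac{1}{1-w_0(\rho_{n+1})}\int_0^{e_n}w(s)\,ds&&(n\ge1).\end{aligned}\tag{3.10}$$

Formulas (2.2) and (2.5) do not depend on admissibility. They show, for any $\eta$, that as long as $\rho_0,\dots,\rho_n<R_0$, the vectors $x_n$ and $h_n$ are defined and satisfy $\|x_n\|\le\rho_n$ and $\|h_n\|\le e_n$.

At $\eta=\eta_M$, induction and (2.6) give $e_n\le d_n$ and $\rho_{n+1}\le t_{n+1}-\sum_{k<n}D_k$. Thus all $\rho_n<R_0$, we have $e_n\to0$, and $\rho_n\le R_0-D_m$ for large $n$. So $(\rho_N,e_N)$ is safe for some $N$. This property and the inequalities $\rho_0,\dots,\rho_N<R_0$ persist, by continuity, at some $\eta'>\eta_M$. This proves (b). $\square$

Both obstructions weaken when the modulus depends on the radius.

**Theorem 3.4.** *For a modulus $\omega$, the following are equivalent.*

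(a) *The error bound is attained for some pair $(w_0,v)$ and some admissible $\eta$ such that $v(r,\cdot)\asymp\omega$ for each $r\in(0,t^\star)$.*

(b) *There are such a pair and such an $\eta$ with two further properties. For some real function satisfying (1.3)–(1.5), both estimates in (1.8) are equalities for all $n$. For every larger $\eta$, some real function satisfying (1.3)–(1.5) has no zero.*

(c) *For some $\tau>0$ with $\omega(\tau)<1$,*

$$\int_0^\tau\frac{\omega(t)}{\ln(1/\omega(t))}\,\frac{dt}t<\infty.\tag{3.11}$$

*Proof.* Clearly (b) implies (a). Put $g=\omega/\ln(1/\omega)$, which is non-decreasing near $0$. Condition (c) depends only on the equivalence class of $\omega$.

**Part I: (a) implies (c).** There is $c>0$ such that $v(t_{n+1},s)\ge v(t_1,s)\ge c\,\omega(s)$ for all $n$ and all small $s$. By Lemma 2.1, for large $n$,

$$w_0(t_{n+1})-w_0(t_n)=v(t_{n+1},d_n)\ge c\,\omega(d_n).$$

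Hence $\sum\omega(d_n)<\infty$. By (1.7) and (2.3), we also have $d_{n+1}\ge c\,d_n\omega(d_n)/2$ for large $n$. For large $n$ with $d_{n+1}<d_n$, it follows that

$$\int_{d_{n+1}}^{d_n}g(t)\frac{dt}t\le g(d_n)\ln\frac2{c\,\omega(d_n)}\le2\omega(d_n).$$

Since $d_n\to0$, these intervals cover some $(0,\tau]$, and (3.11) follows.

**Part II: (c) implies (b).** We may assume that $\omega$ is concave and, after adding $t$ to it, unbounded. Consider the recursion

$$a_0=1,\quad d_0=\eta,\quad a_{n+1}=a_n-\omega(d_n),\quad a_{n+1}d_{n+1}=\int_0^{d_n}\omega(s)\,ds.\tag{3.12}$$

Call $\eta$ *good* if all $a_n>0$. Where they are defined, $d_n$ and $-a_n$ are continuous non-decreasing functions of $\eta$.

*Step 1: stability.* Given $a\in(0,1]$, use (3.11) to choose $\varepsilon>0$ with

$$\omega(\varepsilon)\le(a/2)^2,\qquad\omega(\varepsilon)+6\int_0^\varepsilon g(t)\frac{dt}t\le\frac a2.$$

We claim that $a_N\ge a$ and $d_N\le\varepsilon$ imply $a_n\ge a/2$ for all $n\ge N$. This is clear for $n=N+1$.

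Suppose that $d_n\le\varepsilon$ and $a_{n+1}\ge a/2$, and put $y=\omega(d_n)\le1/4$. By (2.3),

$$y/2\le d_{n+1}/d_n\le2y/a\le\sqrt y.$$

In particular $d_{n+1}<d_n$, and concavity gives $\omega(d_{n+1})\ge y^2/2\ge y^3$. Therefore

$$\int_{d_{n+1}}^{d_n}g(t)\frac{dt}t\ge\frac{\omega(d_{n+1})}{3\ln(1/y)}\cdot\frac{\ln(1/y)}2=\frac{\omega(d_{n+1})}6.$$

If these inequalities hold for the indices $N,\dots,n$, summing them gives $\sum_{k=N}^{n+1}\omega(d_k)\le a/2$. Hence $a_{n+2}\ge a/2$, and the claim follows by induction.

*Step 2: the critical value.* By Step 1, small $\eta$ are good. Values with $\omega(\eta)\ge1$ are not. The supremum of the good values is good. Indeed, otherwise some $a_n$ would tend to $0$ as $\eta$ increases to it, forcing $d_n\to\infty$ and $a_{n+1}<0$ at a good value.

Let $\eta$ be this supremum. Then $\sum\omega(d_n)\le1$, so $d_n\to0$, and $\sum d_n<\infty$ by concavity. If $\lim a_n$ were positive, Step 1 and continuity would give a larger good value. Hence $a_n\to0$.

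The sequence $\{d_n\}$ is decreasing. Indeed, by (3.12), $d_{n+1}\ge d_n$ implies $d_{n+2}\ge d_{n+1}$, and by induction this contradicts $d_n\to0$.

*Step 3: the pair.* Put $t_n=d_0+\dots+d_{n-1}$ and $t^\star=\lim t_n$. Define

$$w_0(t_n+s)=1-a_n+\omega(s)\quad(0\le s\le d_n),\qquad w_0(t)=t/t^\star\quad(t\ge t^\star),$$

$$v(r,s)=\max\{w_0(y)-w_0(x):\ 0\le x\le y\le r,\ y-x\le s\}.$$

The function $w_0$ is continuous and increasing, and $(w_0,v)$ is a pair. We claim that

$$v(r,s)=\omega(s)\qquad(r\le t_{n+1},\ s\le\min\{r,d_n\}).\tag{3.13}$$

The interval $[0,s]$ gives the lower bound. For the upper bound, let $[x,y]\subseteq[0,t_{n+1}]$ have length at most $s$. If it lies in one interval $[t_k,t_{k+1}]$, use subadditivity. Otherwise $x=t_k-u$ and $y=t_k+u'$, where $1\le k\le n$, $u,u'>0$ and $u+u'\le s\le d_k<d_{k-1}$. By concavity,

$$w_0(y)-w_0(x)=\omega(u')+\omega(d_{k-1})-\omega(d_{k-1}-u)\le\omega(u+u')\le\omega(s).$$

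This proves (3.13). It follows that $v(r,\cdot)\asymp\omega$ for $0<r<t^\star$, that $\{t_n\}$ satisfies (1.7), and that all defects vanish. By Lemma 2.1, $\psi$ attains all the bounds.

Finally, $\psi$ is convex and $\psi(t^\star)=\psi'(t^\star)=0$. Increasing $\eta$ therefore makes $\psi$ strictly positive. $\square$

## 4. Applications

### 4.1. Application I: moduli independent of the radius

For the critical modulus (3.7), the extremal function can be written down explicitly.

**Example 4.1.** Let

$$\delta_0=1,\qquad\delta_{n+1}=\frac{\delta_n}{2+2^{n+1}},\qquad d_n=\delta_n-\delta_{n+1}.$$

Consider the symmetric Cantor set in $[0,1]$ whose $2^n$ intervals of generation $n$ have length $\delta_n$. Let $w$ be one half of its Cantor function, with $w=1/2$ on $[1,\infty)$. Then $w(\delta_n)=2^{-n-1}$, the function $w$ is constant on $[\delta_{n+1},d_n]$, and

$$w(d_n+s)=w(d_n)+w(s)\quad(0\le s\le\delta_{n+1}),\qquad\int_0^{\delta_n}w(s)\,ds=2^{-n-2}\delta_n.\tag{4.1}$$

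Like the standard Cantor function [8], $w$ is subadditive. To see this, let $M_n$ be the maximum of $E(x,y)=w(y)-w(x)-w(y-x)$ over $0\le x\le y\le\delta_n$.

If $[x,y]$ meets at most one of $[0,\delta_{n+1}]$ and $[d_n,\delta_n]$, shortening and translating it gives $E(x,y)\le M_{n+1}$. Otherwise $x\le\delta_{n+1}$ and $y=d_n+y'$ with $y'\ge0$. If $y'\le x$, then $E(x,y)\le0$, because $y-x\ge\delta_{n+1}$. If $y'>x$, then $E(x,y)=E(x,y')$ by (4.1). Thus $M_0\le M_n\le w(\delta_n)\to0$, which proves subadditivity.

Take $w_0=w$ and

$$\mathcal F(x)=\frac34-x+\int_0^xw(s)\,ds,\qquad x_0=0.$$

Then $\mathcal F(1)=0$. At $t_n=1-\delta_n$ we have $a_n=1/2+2^{-n-1}$, and (4.1) gives

$$\mathcal F(t_n)=a_n\delta_n-2^{-n-2}\delta_n=a_nd_n.$$

So $\{t_n\}$ is the Newton sequence of $\mathcal F$. Since $w(t_n+s)=w(t_n)+w(s)$ for $s\le\delta_n$, it also satisfies (1.7). The errors and their bounds coincide:

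| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $x^\star-x_n=t^\star-t_n$ | $1$ | $1/4$ | $1/24$ | $1/240$ | $1/4320$ |

Finally, $\log_2(1/\delta_n)=n(n+1)/2+O(1)$, so $w\asymp\omega_\star$.

The next example shows that the ratio $\eta'/\eta_M$ in Theorem 3.3(b) can be arbitrarily large, even when $w_0=w$.

**Example 4.2.** Let $1/3\le k<1/2$ and $0<\varepsilon\le1$. Put $w_0=w$, where $w(t)=k\min\{t/\varepsilon,1\}$ on $[0,4]$ and $w(t+4)=w(t)+k$. This is a modulus, and $R_0\le9$. Let $R>9$.

For $\eta\le1$, induction in (3.10) gives $\rho_n\le3$ and $e_{n+1}\le ke_n/(1-k)$. So (**NM**) converges for every operator in the class.

On the other hand, for $\eta\ge\varepsilon$, (1.7) gives $d_{n+1}\ge k(d_n-\varepsilon)/(1-k)$. For fixed $\eta$ and $n$, the resulting lower bound on $t_n$ tends to $n\eta$ as $k\to1/2$ and $\varepsilon\to0$. Taking $n>9/\eta$ shows that $\eta$ eventually ceases to be admissible. Thus $\eta_M\to0$, while $\eta'=1$ is always allowed.

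### 4.2. Application II: radius-dependent moduli

**Example 4.3.** Let $\omega(t)=t^p$ with $0<p\le1$. Let $q\in(0,1)$ solve

$$(1+p)q^{1+p}+q^p=1,$$

and put $\eta=(1-q^p)^{1/p}$. Then (3.12) has the solution $d_n=q^n\eta$, $a_n=q^{np}$. Step 3 in the proof of Theorem 3.4 produces a pair for which all bounds are attained and $\eta$ cannot be increased.

With $\phi=q$, the recurrent functions $f_n^1$ of [2, Lemma 2.2] all vanish at $\phi$, and hypotheses (2.26)–(2.28) there hold with equality in their bounds. So the criterion and the error bounds of [2, Theorem 3.3] are simultaneously sharp for some pair of every Hölder order. By Theorem 3.3 above, a radius-independent modulus of order $p<1$ never gives an optimal criterion when $w_0$ reaches $1$ before $R$. For $p=1$ we recover Kantorovich's values $q=\eta=1/2$.

**Example 4.4.** Let $\omega(t)=(\ln(1/t))^{-p}$ near $0$, with $p>0$. Condition (3.1) fails for every $p$, so the error bound is never attained with a radius-independent modulus equivalent to $\omega$. Condition (3.11) holds exactly when $p>1$. Thus radius-dependent extremal examples, in the sense of Theorem 3.4, exist for $p>1$ and do not exist for $p\le1$.
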